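# ERROR CORRECTION FOR REASONING WITHOUT A VERIFIER: THE OPTIMAL ACCURACY OF SHARED-FUTURE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that errs with probability $\eta$ at each step may finish $T$ steps correctly with probability only $(1-\eta)^T$. We prove that *shared futures*, continuations generated after one candidate and scored after others, remove this dependence on $T$. No verifier, reward, or test for equivalent steps is needed. Beyond the per-step error rate, we assume only that the next-step distributions of correct steps overlap, as measured by a width $\kappa$. After an error the model may behave arbitrarily. If the answer is unique and $\eta<1/2$, polynomially many model calls recover it with high probability, and the threshold $1/2$ is exact. If many outputs are correct and none can be parsed, the best accuracy that any decoder can guarantee is $\Theta_\eta(\kappa^{-1/(\lceil 1/\eta\rceil-2)})$, and polynomially many calls attain it. For small $\eta$, the loss $e^{-\eta T}$ thus becomes roughly $e^{-\eta\log\kappa}$. Sharing is necessary: even at $\kappa=1$, every decoder without it needs exponentially many calls, and exact power sampling can fail for every exponent.

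## 1 INTRODUCTION

Can a model's own probabilities repair a long argument that the model almost never completes correctly? Existing guarantees need help from outside. Guided search uses a verifier or an approximate value function (Rohatgi et al., 2025; Golowich et al., 2026). Stepwise voting must recognize when two steps are the same (Meyerson et al., 2025). Power sampling needs neither, but it targets likely responses, which need not be correct (Karan & Du, 2025).

Shared-Future Polar Sampling (SFPS; Anonymous, 2027) suggests another source of evidence. It scores the same continuations under several candidates and uses the resulting matrix to re-rank them. Its theory establishes consistency at a fixed horizon and explicitly gives no correctness guarantee. We show that **the candidate–future matrix contains enough information to stop errors from compounding**, and we determine how much accuracy it can recover.

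**From a shared matrix to a shared graph.** Correct steps may have so many wordings that independent rollouts never meet. We couple the rollouts so that candidates with overlapping futures receive common children. Correct reasoning then occupies a narrow part of a layered graph, although the decoder does not know which part.

**From the graph to an answer.** The decoder considers every subgraph that could be the correct part. Each such subgraph loses about an $\eta$ fraction of the children of each of its nodes. Any collection of fewer than $1/\eta$ of them therefore has a common path to the last layer, however distant that layer is. This fact tells the decoder both where to explore and what to return.

**Contributions and results.**

- We give a decoder with polynomially many model calls whose accuracy does not depend on the number of steps (Theorem 5.1).
- For each $\eta<1/2$, its accuracy is optimal up to a constant factor, even among procedures that know the whole model (Theorem 6.1).
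- We separate shared from unshared decoding exponentially (Theorem 6.2).

The general decoder is efficient in model calls, but its internal search takes time exponential in $\kappa$. Theorem 5.2 gives polynomial running time in two regimes. The paper is theoretical, and we do not measure $\eta$ or $\kappa$ for deployed models.

## 2 Correct reasoning: what must be assumed?

A response consists of $T$ blocks from a finite set $\mathcal A$. Put $x_0=z$, the prompt. Let $p_t(y\mid x)$ be the probability of block $y$ at step $t$ when the model is shown the prompt and the previous block $x$. Each block thus carries the working state of the solution.

A decoder has two kinds of model call. A *draw* returns $y\sim p_t(\cdot\mid x)$. A *score* returns $p_t(y\mid x)$ for a given pair. Arithmetic is exact.

**Definition 2.1 (Sound model).** Let $0<\eta<1$ and $\kappa\ge1$. The model is *$(\eta,\kappa)$-sound* for sets of correct blocks $C_0=\{z\},C_1,\dots,C_T$ if there are functions $\nu_t:\mathcal A\to[0,1]$, vanishing outside $C_t$, such that

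$$\sum_y\nu_t(y)\le\kappa,\qquad \sum_y\min\{p_t(y\mid x),\nu_t(y)\}\ge1-\eta\quad\text{for all }x\in C_{t-1}.\tag{1}$$

The decoder knows $\eta,\kappa,T$, but neither $C_t$ nor $\nu_t$. Its *accuracy* is the probability that it returns a block in $C_T$. Only the final block is judged.

Eq. (1) implies the step bound $p_t(C_t\mid x)\ge1-\eta$ for correct $x$. Given that bound, each of the following conditions supplies a width.

1. **Few meanings.** Suppose the correct blocks at each step induce at most $\kappa$ distinct next-block distributions. Take $\nu_t$ to be their pointwise maximum on $C_t$. The number of wordings is unrestricted.
2. **Bounded importance weights.** Suppose some proposal $G_t$ satisfies $\sum_y p_t(y\mid x)^2/G_t(y)\le V$ for all correct $x$. Take $\nu_t=\min\{1,\kappa G_t\}$ on $C_t$. Since $(p-\kappa G)_+\le p^2/(4\kappa G)$, the model is $(\eta+V/(4\kappa),\kappa)$-sound.

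So $\log\kappa$ measures how much information a correct block carries about the next one. A full-context model is covered if Eq. (1) holds for every history that ends in a correct block, since the decoder can then fix the earlier text. Proposition 6.3 shows why this locality and the width bound are both needed.

> **Research question: how much accuracy survives a long derivation?**
> Given only draws and scores from a sound model, what can a decoder guarantee as $T\to\infty$?

## 3 From shared futures to a shared graph

Fix $\lambda\ge1$. For each $t$, let $\Pi_t$ be an independent Poisson process on $\mathcal A\times(0,1]$, with intensity $\lambda$ on each interval $\{y\}\times(0,1]$. Its points are the *nodes* of layer $t$. Layer $0$ has one root node, with block $z$, and layer $T$ is *final*. The children of a node in layer $t-1$ with block $x$ are

$$\{(y,u)\in\Pi_t:\ u\le p_t(y\mid x)\}.\tag{2}$$

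To *expand* a node is to reveal its children. A node $(y,u)$ in layer $t$ is *good* if $u\le\nu_t(y)$, and the root is good. Good nodes carry correct blocks.

**Proposition 3.1 (The matrix generates the graph).** *Any adaptive sequence of at most $E$ expansions can be simulated exactly with at most $\lambda E$ draws and $\lambda E^2$ scores in expectation.*

**Proposition 3.2 (Correct reasoning is narrow).** *Let $0<\epsilon<1$ and $w=(1+\epsilon)\kappa\lambda$. Except with probability $3T\kappa\lambda e^{-\epsilon^2\lambda/3}$:*

1. *every layer has at most $w$ good nodes;*
2. *every nonfinal good node has at least $(1-\epsilon)\lambda$ children, of which at most $(\eta+\epsilon)\lambda$ are not good.*

The rest of the graph may grow exponentially with depth, and a random walk may almost always end there. The decoder must therefore explore selectively.

## 4 From competing explanations to a common answer

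### 4.1 Which subgraphs could be correct?

A node is *known* if it is the root or a child of an expanded node. It is *open* if it is known, nonfinal, and not yet expanded. Write $O(S)$ for the open nodes of a set $S$.

Final nodes have labels, and $\operatorname{lab}(S)$ is the set of labels of the final nodes in $S$. There are two settings.

- **No parser.** Each final node is its own label. Put $L=w$.
- **Parser.** A given map $\psi$ reads an answer from a final block, and $|\psi(C_T)|\le\ell$ for a known $\ell$. The label is the answer. Put $L=\ell$.

An *explanation* is a set $H$ of known nodes with three properties:

1. It contains the root and has at most $w$ nodes in each layer.
2. Each expanded node of $H$ has at least $(1-\epsilon)\lambda$ children, of which at most $(\eta+\epsilon)\lambda$ lie outside $H$.
3. It satisfies $|\operatorname{lab}(H)|\le L$.

On the event of Proposition 3.2, the known good nodes form an explanation at every moment.

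**Proposition 4.1 (Explanations cannot separate).** *Suppose $w_0=(1-j\eta-(j+1)\epsilon)\lambda>0$. If the intersection of $j$ explanations has no open node, then it has at least $w_0$ final nodes.*

### 4.2 One answer distribution for all explanations

Proposition 4.1 concerns a few explanations at a time. The following greedy rule turns it into a guarantee for all of them.

Given a set $S_0$ and a nonempty family $\mathcal F$, define $S_i=S_{i-1}\cap H_i$ for $i=1,\dots,r$, where $H_i\in\mathcal F$ minimizes $n_i=|\operatorname{lab}(S_i)|$. Put $n_0=|\operatorname{lab}(S_0)|$. Let $\operatorname{Descend}_r(S_0,\mathcal F)$ be the set $S_{i-1}$ for which $n_i/n_{i-1}$ is largest.

**Proposition 4.2 (Greedy descent).** *If $n_0\le L$ and $n_r\ge L_0>0$, then $S=\operatorname{Descend}_r(S_0,\mathcal F)$ satisfies*

$$|\operatorname{lab}(S\cap H)|\ge(L_0/L)^{1/r}\,|\operatorname{lab}(S)|\qquad\text{for every }H\in\mathcal F.\tag{3}$$

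## 5 The complete verifier-free decoder

The decoder spends $k$ intersections on exploration and $r$ on choosing an answer. Fix integers $k,r\ge1$ with $\gamma=1-(k+r)\eta>0$, and fix $0<\delta<1$. Set

$$\epsilon=\frac{\gamma\delta}{4(k+r+2)},\qquad N=Tw,\qquad R=\lceil4N/\delta\rceil,\qquad E=\frac{6N^{1+1/k}}{\delta}.\tag{4}$$

Choose $\lambda=O(\epsilon^{-2}\log(\kappa T/\epsilon))$ so that the failure probability in Proposition 3.2 is at most $\delta/4$.

**Algorithm 1** Shared-future decoding by intersection

1. Let $S$ be any explanation.
2. Repeat $k-1$ times:
   - Find an explanation $H$ minimizing $|O(S\cap H)|$.
   - If $|O(S\cap H)|>N^{-1/k}|O(S)|$, expand all of $O(S)$ and return to line 1.
   - Otherwise replace $S$ by $S\cap H$.
3. Let $\mathcal F$ consist of the explanations $H$ with $O(S\cap H)=\varnothing$. Record a uniformly random label of $\operatorname{Descend}_r(S,\mathcal F)$. If $\mathcal F$ is empty, record an arbitrary output.
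4. Expand all of $O(S)$. If there are fewer than $R$ records, return to line 1.
5. Return the block or answer of a uniformly random record.

Ties are broken deterministically. The algorithm stops with an arbitrary output if no explanation exists or if it would exceed $E$ expansions.

**Theorem 5.1 (Accuracy independent of the number of steps).** *On every $(\eta,\kappa)$-sound model, Algorithm 1 makes $\widetilde O((\kappa T)^{1+1/k})$ draws and $\widetilde O((\kappa T)^{2+2/k})$ scores in expectation.*

*(a) Without a parser, it returns a correct block with probability at least $(1-\delta)(\gamma/\kappa)^{1/r}$.*

*(b) With a parser and at most $\ell$ correct answers, it returns a correct answer with probability at least $(1-\delta)\ell^{-1/r}$.*

*Here $\widetilde O$ hides a polynomial in $k,r,1/\gamma,1/\delta$, and $\log(2\kappa T)$.*

Taking $k=r=\ell=1$ recovers a unique answer with probability $1-\delta$ for every $\eta<1/2$.

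For $\eta\le1/4$, take $k=r=\lfloor1/(4\eta)\rfloor$. Then $\widetilde O((\kappa T)^{1+8\eta})$ draws give parser-free accuracy at least

$$(1-\delta)(2\kappa)^{-8\eta}\ \ge\ 1-\delta-8\eta\ln(2\kappa).\tag{5}$$

Each search over explanations is a dynamic program over layers, taking time $n^{O(w)}$ when $n$ nodes are known. We do not know a polynomial-time implementation in general. Two regimes avoid the search.

**Theorem 5.2 (Polynomial-time decoders).** *Let the model be $(\eta,\kappa)$-sound.*

*(a) Suppose $\kappa$ is an integer and $\eta\kappa\le1/12$. A single left-to-right pass, with $O(\kappa\log(2T/\delta))$ draws per step and quadratically many scores, has accuracy at least $1-2\eta-\delta$. It recovers a unique parsed answer with probability at least $1-\delta$.*

*(b) Suppose $\eta<1/2$, the parsed answer is unique, and $\sum_y\max_xp_t(y\mid x)\le\kappa$ for all $t$, where the maximum is over all reachable contexts. The answer can be recovered with probability at least $1-\delta$ in expected time polynomial in $\kappa,T,1/(1-2\eta)$, and $1/\delta$.*

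The decoder in (a) iterates the consensus sampler of Kalai et al. (2025). It discards the largest entries of each column of the candidate–future matrix, so a future supported by only a few candidates gets little weight. The polar rule of SFPS, which is designed to reduce estimation variance, gives such futures extra weight.

## 6 Limits of decoding

**The accuracy is optimal.** Let $\operatorname{Acc}(\eta,\kappa)$ be the supremum of the accuracies that a decoder can guarantee for all $T$ and all $(\eta,\kappa)$-sound models. Allow it a complete description of the model and unlimited computation. This includes any self-training procedure that receives no outside information.

**Theorem 6.1 (The optimal accuracy).** *Let $\eta<1/2$ and $j=\lceil1/\eta\rceil-1$. Then*

$$(1-j\eta)^{1/(j-1)}\,\kappa^{-1/(j-1)}\ \le\ \operatorname{Acc}(\eta,\kappa)\ \le\ e\,\kappa^{-1/(j-1)}.\tag{6}$$

*With a parser and at most $\ell\le\kappa$ correct answers, the optimum lies between $\ell^{-1/(j-1)}$ and $e\,\ell^{-1/(j-1)}$. At $\eta=1/2$, no decoder guarantees more than $2^{-T}$, even when $\kappa=\ell=1$.*

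By Eqs. (5) and (6), the optimal accuracy tends to one when $\eta\log(2\kappa)\to0$ and to zero when $\eta\log\kappa\to\infty$.

**Sharing is necessary.** Call a decoder *unshared* if it scores a block only under a context from which it drew that block. It may draw from any context, read all text, and see the sorted list of next-block probabilities.

**Theorem 6.2 (Exponential separation).** *Let $0<\eta<1/2$, $d=\lceil1/\eta\rceil$, $T\ge2$, $Q\ge1$, and $\zeta>0$. There is a distribution over $(\eta,1)$-sound models, each with one correct final block, on which every unshared decoder making at most $Q$ draws has accuracy at most*

$$Q(1-1/d)^{T-1}+\zeta.\tag{7}$$

*On these models the exact power distribution $p^\alpha$ has accuracy $(1-1/d)^{T-1}$ for every $\alpha>0$.*

Tempering has no effect on these models. With one token per block, Eq. (7) therefore applies to self-consistency, MCMC Power, and Power-SMC. The future sums $B_i=\sum_yp_i(y)^\alpha$ that SFPS estimates are also equal for all candidates. The useful evidence lies in *which* futures the candidates share, and these row totals discard it.

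**Proposition 6.3 (The assumptions are needed).** *The bound in Eq. (7) holds for all decoders making at most $Q$ draws and scores, shared or not, in either of the following cases:*

*(a) the width may be as large as $d^{T-1}$;*

*(b) the width is one, but the model reads the whole history and Eq. (1) is required only after error-free histories.*

Part (a) also shows that the number of calls must grow at least as a power of $\kappa$.

## A Related work

**Error correction for reasoning.** Restoring a noisy computation by repeated voting goes back to von Neumann (1956). Self-consistency votes on final answers (Wang et al., 2023). The closest guarantee we know is that of Meyerson et al. (2025), who vote at every step and obtain $O(T\log T)$ cost. Their analysis has one correct action per step and a way to match equal actions. We allow many inequivalent correct steps and no matching procedure. Parulekar et al. (2026) merge extracted steps into a graph and evaluate the result empirically. Other amplification guarantees use critics or value estimates (Sunkaraneni et al., 2026; Rohatgi et al., 2025; Golowich et al., 2026).

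**Sharpening and shared futures.** Power samplers favor likely sequences (Karan & Du, 2025; Azizi et al., 2026), and Yang et al. (2026) document failures of that target. Sharpening guarantees depend on the base probability of the desired responses (Huang et al., 2025), which here can be exponentially small. We take the candidate–future matrix from Anonymous (2027). Liu et al. (2024) compare texts through their continuation distributions. Kalai et al. (2025) aggregate overlapping distributions in one round. Theorem 5.2(a) uses their sampler and their risk bound, and adds an invariant that persists across steps.

**Tools.** The graph combines Poisson coupling (Li & El Gamal, 2018) with the sample reuse of stochastic meshes (Broadie & Glasserman, 2004). That threshold gates preserve intersection properties is familiar from multiparty computation (Hirt & Maurer, 2000). Proposition 4.2 is a greedy covering argument in the manner of Lovász (1975), related to load bounds for quorum systems (Naor & Wool, 1998). Exploring a consistent explanation adapts the certificate argument of Blum & Impagliazzo (1987).

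## B The shared graph

*Proof of Proposition 3.1.* Let $m_t(y)$ be the maximum of $p_t(y\mid x')$ over the blocks $x'$ of the nodes already expanded in layer $t-1$. It is initially zero. We store all points of $\Pi_t$ with $u\le m_t(y)$.

To expand a node with block $x$, draw a Poisson$(\lambda)$ number of independent blocks $y\sim p_t(\cdot\mid x)$. Give each a uniform height $u\in(0,p_t(y\mid x)]$. These points form a Poisson process of intensity $\lambda$ on the region in Eq. (2). Store those with $u>m_t(y)$ and discard the others. The children are all stored points that satisfy Eq. (2). Then update $m_t$.

The finitely many values $p_t(y\mid x)$ cut each layer into finitely many cells, on which the restrictions of the processes are independent. The choice of node depends only on cells already revealed. Conditional on the past, the other cells therefore still carry independent Poisson processes. The stored new points have exactly that law on the newly revealed cells.

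Each expansion makes $\lambda$ draws in expectation. Each drawn block is scored at most once under each expanded node. This gives both cost bounds. □

*Proof of Proposition 3.2.* A Poisson variable with mean at most $m$ exceeds its mean by $\epsilon m$ with probability at most $e^{-\epsilon^2m/3}$. The same bound holds for falling below its mean by $\epsilon m$.

The number of good nodes in layer $t\ge1$ is Poisson with mean at most $\kappa\lambda$. Now condition on $\Pi_{t-1}$ and fix a good node there, with block $x\in C_{t-1}$. Its number of children is Poisson$(\lambda)$. The number that are not good is Poisson with mean

$$\lambda\sum_y\bigl(p_t(y\mid x)-\nu_t(y)\bigr)_+\le\eta\lambda.$$

The expected number of nonfinal good nodes is at most $1+(T-1)\kappa\lambda\le T\kappa\lambda$. A union bound gives failure probability at most $(T+2T\kappa\lambda)e^{-\epsilon^2\lambda/3}\le3T\kappa\lambda e^{-\epsilon^2\lambda/3}$. □

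## C Intersections and the main guarantee

### C.1 The two combinatorial steps

*Proof of Proposition 4.1.* Let $S$ be the intersection. Each nonfinal node of $S$ is expanded and belongs to all $j$ explanations. Its number of children in $S$ is therefore at least

$$(1-\epsilon)\lambda-j(\eta+\epsilon)\lambda=w_0>0.$$

The root lies in $S$. By induction, $S$ has at least $w_0$ nodes in every later layer. □

*Proof of Proposition 4.2.* The $r$ ratios $n_i/n_{i-1}$ have product $n_r/n_0\ge L_0/L$. The largest is thus at least $(L_0/L)^{1/r}$. For that index, the choice of $H_i$ gives $|\operatorname{lab}(S_{i-1}\cap H)|\ge n_i$ for every $H\in\mathcal F$. □

### C.2 Proof of Theorem 5.1

The cap $E$ and Proposition 3.1 give the cost bounds.

For accuracy, fix a graph that satisfies the conclusions of Proposition 3.2. Such graphs have probability at least $1-\delta/4$. The exploration is now deterministic, because it does not use the recorded labels.

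Let $H^*$ denote the current set of known good nodes. All children of an expanded node are known, so $H^*$ is always an explanation. In the parser setting, its labels lie in $\psi(C_T)$. The whole graph has at most $1+(T-1)w\le N$ nonfinal good nodes, and each is expanded at most once.

**The cap is never exceeded.** Suppose line 2 expands $O(S)$. Since $H$ was a minimizer,

$$|O(S\cap H^*)|>N^{-1/k}|O(S)|.$$

More than an $N^{-1/k}$ fraction of this batch is therefore good. Over the whole run, line 2 makes at most $N^{1+1/k}$ expansions.

At line 1 we have $|O(S)|\le N$. If line 3 is reached, each of the $k-1$ intersections has multiplied this count by at most $N^{-1/k}$. Line 4 thus expands at most $N^{1/k}$ nodes per record. The total number of expansions is at most

$$N^{1+1/k}+RN^{1/k}\le E.$$

**Most records take account of the true explanation.** Call a record *premature* if $O(S\cap H^*)\ne\varnothing$ when it is made. Line 4 then expands a new good node. There are therefore at most $N\le\delta R/4$ premature records. For every other record, $H^*\in\mathcal F$.

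**These records are accurate.** Fix a record that is not premature, and put $j=k+r$. The set $S$ is an intersection of $k$ explanations, so it has at most $L$ labels. The last set of the descent is an intersection of $j$ explanations, and it has no open node by the definition of $\mathcal F$. By Proposition 4.1, it has at least

$$w_0=(\gamma-(j+1)\epsilon)\lambda>0$$

final nodes. We may thus take $L_0=w_0$ without a parser and $L_0=1$ with one.

Apply Eq. (3) with $H=H^*$. The recorded label belongs to a good final node with probability at least $(L_0/L)^{1/r}$. With a parser, this is $\ell^{-1/r}$. Without one,

$$\frac{w_0}{w}=\frac{\gamma}{\kappa}\cdot\frac{1-(j+1)\epsilon/\gamma}{1+\epsilon}\ge\frac{\gamma}{\kappa}\left(1-\frac{(j+2)\epsilon}{\gamma}\right)=\frac{\gamma}{\kappa}\left(1-\frac\delta4\right).$$

The graph event, the premature records, and this last estimate each cost a factor no smaller than $1-\delta/4$. Since $(1-\delta/4)^3\ge1-\delta$, both claims follow. □

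## D Decoding in polynomial time

*Proof of Theorem 5.2(a).* Put $b=\lceil6\ln(2T/\delta)\rceil$, $s=2\kappa b$, and $K=s+b$. Maintain a pool of $K$ blocks, initially $K$ copies of $z$.

At step $t$, write $p_i=p_t(\cdot\mid x_i)$ for the pool members, and let $g(y)$ be the sum of the $s$ smallest values among $p_1(y),\dots,p_K(y)$. Propose $y$ from the uniform mixture of the $p_i$ and accept it with probability $g(y)/\sum_ip_i(y)$. Accepted blocks are independent, with law proportional to $g$. The first $K$ form the next pool. Stop with failure if this takes more than $16K$ proposals.

Suppose the current pool has at most $b$ incorrect members, and let $I$ index $s$ correct ones. Then $g\le\sum_{i\in I}p_i$, so

$$g(\mathcal A\setminus C_t)\le s\eta.$$

For a lower bound, replace $p_i(y)$ by $\min\{p_i(y),\nu_t(y)\}$ for $i\in I$, and by zero otherwise. This cannot increase $g(y)$, and each of the $b$ discarded entries is now at most $\nu_t(y)$. Hence

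$$g(C_t)\ge s(1-\eta)-b\kappa=s(1/2-\eta).$$

An accepted block is therefore incorrect with probability at most $2\eta$. The acceptance probability is at least $(s/K)(1/2-\eta)\ge5/18>1/4$.

Among $K$ accepted blocks, the expected number of incorrect ones is at most $2\eta K\le6\eta\kappa b\le b/2$. By Chernoff's bound, this number exceeds $b$ with probability at most $e^{-b/6}$. The chance of fewer than $K$ acceptances in $16K$ proposals is at most $e^{-9K/8}\le e^{-b/6}$.

Over all $T$ steps, these failures have total probability at most $2Te^{-b/6}\le\delta$. The first member of the last pool is thus correct with probability at least $1-2\eta-\delta$. If the answer is unique, take the majority answer of that pool, using $b<K/2$. □

*Proof of Theorem 5.2(b).* Use Eq. (4) with $k=r=1$, and expand every reachable nonfinal node. The reachable nodes of layer $t$ lie in the region $u\le\max_xp_t(y\mid x)$. Their number is thus bounded by a Poisson variable with mean at most $\kappa\lambda$.

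Label final nodes by their answers. Working backwards, give each other node the most frequent label among its children, or an arbitrary label if it has none.

Since $3\epsilon<1-2\eta$, we have $\eta+\epsilon<(1-\epsilon)/2$. On the event of Proposition 3.2, a strict majority of the children of every nonfinal good node are therefore good. By backward induction every good node, including the root, receives the correct answer. □

## E Lower bounds

### E.1 Proof of Theorem 6.1

We have $j\ge2$, $j\eta<1$, and $1/(j+1)\le\eta$. Both lower bounds follow from Theorem 5.1 with $k=1$, $r=j-1$, and $\delta\to0$.

For the upper bound, we build one model that is sound for many different choices of correct blocks. Let

$$m=\left\lfloor(j/e)\kappa^{1/(j-1)}\right\rfloor+1.$$

If $m\le j$, the claimed upper bound exceeds one. Otherwise take $T=m-j$, and index the layers by $n=j,\dots,m$.

A block in layer $n$ is a $j$-element subset $S$ of $[n]=\{1,\dots,n\}$. The prompt is $[j]$. The transition from layer $n$ is as follows:

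- If $n\notin S$, the next block is $S$.
- If $n\in S$, the next block is $S\cup\{n+1\}$ with one uniformly random element removed.

For each $i\in[m]$, define a choice of correct blocks by calling $S$ correct in layer $n$ when $\min(i,n)\in S$.

Suppose $S$ is correct. If $n\notin S$, then $i<n$ and $i\in S$, so the next block is correct. If $n\in S$, then $\min(i,n+1)\in S\cup\{n+1\}$, and this element is removed with probability $1/(j+1)\le\eta$.

Using $(j-1)!\ge(j/e)^{j-1}$, the number of correct blocks in any layer is at most

$$\binom{m-1}{j-1}\le\left(\frac{e(m-1)}{j}\right)^{j-1}\le\kappa.$$

Taking $\nu_t$ to be the indicator of the correct blocks shows that the model is $(\eta,\kappa)$-sound for every $i$.

The model does not depend on $i$, so neither does the law of the decoder's output. Each output is correct for at most $j$ values of $i$. For some $i$, the accuracy is therefore at most

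$$j/m\le e\,\kappa^{-1/(j-1)}.$$

Steps that copy the block extend the example to every larger $T$. For the parser statement, use the same construction with $\ell$ in place of $\kappa$, and let $\psi$ be the identity.

Finally, let $\eta=1/2$, and let each step append a fair bit to the current block. For any string in $\{0,1\}^T$, declare its prefixes correct. The same model is $(1/2,1)$-sound for all $2^T$ choices, and each output is correct for at most one of them. □

### E.2 Proof of Theorem 6.2

Let $M$ be large and $\mathcal A=[M^2]\cup\{\bot\}$. Independently for each $1\le t<T$, choose uniformly random disjoint sets $C_t,X_t,Y_t\subset[M^2]$ of sizes $(d-1)M$, $M$, and $(d-1)M$. Define

$$p_t(\cdot\mid x)=\begin{cases}\operatorname{Unif}(C_t\cup X_t),&x\in C_{t-1},\\ \operatorname{Unif}(X_t\cup Y_t),&x\notin C_{t-1}.\end{cases}$$

Choose $a^*$ uniformly from $[M^2]$ and put $C_T=\{a^*\}$. Step $T$ returns $a^*$ from a correct context and $\bot$ from any other.

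All correct contexts at a given step have the same next-block distribution, and they err with probability at most $1/d\le\eta$. The model is thus $(\eta,1)$-sound. Every possible response has probability $(dM)^{-(T-1)}$. Every power distribution therefore equals the base distribution, whose accuracy is $(1-1/d)^{T-1}$.

The probabilities shown to an unshared decoder are known constants, so only the draws matter. View $C_t,X_t,Y_t$ as $(2d-1)M$ fixed slots that receive distinct random names, revealed when needed. Two exceptional events can occur:

- A draw selects a previously selected slot. This has probability at most $Q/M$ per call.
- A context name that the decoder has neither drawn nor used before at that step belongs to a slot. This has probability at most $2dM/(M^2-2Q)$ per call.

As $M\to\infty$, the interaction can therefore be coupled, with probability $1-o(1)$, to the following ideal one. Each draw before step $T$ returns a uniformly random unused name and carries a hidden flag. The flag is "correct" with probability $1-1/d$ if the context is correct, and "incorrect" otherwise. Invented contexts are incorrect.

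Compare the ideal interaction with a null run in which step $T$ always returns $\bot$. In the null run, the decoder's view is independent of the coins that determine the flags, and of $a^*$. Given this view, each context submitted at step $T$ is correct with probability at most $(1-1/d)^{T-1}$.

The two runs agree until a correct context is submitted at step $T$. They therefore differ with probability at most $Q(1-1/d)^{T-1}$. The null run outputs $a^*$ with probability at most $M^{-2}$. Taking $M$ large proves Eq. (7). □

### E.3 Proof of Proposition 6.3

Choose hidden symbols $f_1,\dots,f_{T-1}$ independently and uniformly from $[d]$. Choose $a^*$ uniformly from a set of at least $1/\zeta$ answers. The model emits $T-1$ independent uniform symbols. It then returns $a^*$ if the $t$th symbol differed from $f_t$ for every $t$, and $\bot$ otherwise. A history is error-free if it has avoided the hidden symbols so far.

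For (a), let each intermediate block list all symbols so far, and call it correct if that history is error-free. There are at most $d^{T-1}$ correct blocks per step, so the model is $(\eta,d^{T-1})$-sound.

For (b), let each block be one symbol. All error-free histories of the same length have the same next-block distribution, with error probability at most $1/d$. Eq. (1) thus holds for them with $\kappa=1$.

In both cases, calls before step $T$ reveal nothing. Compare again with the null model that always ends in $\bot$. Its calls are independent of the hidden symbols, so each history submitted at step $T$ is error-free with probability $(1-1/d)^{T-1}$. Draws and scores agree in the two models until such a history is submitted. The null run guesses $a^*$ with probability at most $\zeta$, and a union bound gives Eq. (7). □
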